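\documentclass[aps,pra,notitlepage,onecolumn]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[tmargin=1in,bmargin=1in,lmargin=1.25in,rmargin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\vote}{\textsc{vote}}
\newcommand{\nand}{\textsc{nand}}
\newcommand{\maj}{\textsc{maj}}
\newcommand{\inc}{\textsc{inc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{The exact threshold for reliable computation by large-alphabet formulas under symmetric noise}
\author{Claude}
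\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the noise threshold for reliable computation by formulas for every alphabet size \(q\ge3\) and every fan-in \(k\ge2\), when arbitrary gates are allowed and each suffers independent \(q\)-ary symmetric noise of strength \(0<\varepsilon<(q-1)/q\).
First, we show that a tree of majority gates which flag ties preserves a one-bit distinction at least as well as any formula in which the relevant inputs lie equally deep.
Second, we show that every \(q\)-ary function can be reliably computed whenever this tree retains its signal.
The resulting threshold is an explicit algebraic number, and reliable universal computation fails at the threshold itself.
For \(k=2\) it equals \(\frac{q-1}{2q}\bigl(1-\frac{1}{\sqrt{q+1}}\bigr)\), so the value \(1/6\) attained by Tan, Ho and Chuang for two-input ternary gates is optimal.
For every odd \(k\ge3\) it is strictly larger than the noise level that they conjectured to be tolerable, and for fixed \(k\) it tends to \(1-1/k\) as \(q\to\infty\).
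\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Von Neumann showed that Boolean gates which fail independently with a small probability can still compute any function, with an error that does not grow with the size of the computation \cite{vonneumann}.
For Boolean formulas, Pippenger bounded the noise that can be tolerated \cite{pippenger}, and exact thresholds followed.
Hajek and Weller found the threshold for fan-in \(3\) \cite{hajekweller}, and Evans and Schulman found it for every odd fan-in \cite{es03}.
For fan-in \(2\), Unger proved that the construction of Evans and Pippenger is optimal \cite{ep98,unger}.
The constructions behind these results alternate a denoising stage, which has two stable output distributions, with a computation stage that acts on those distributions.

Tan, Ho and Chuang \cite{thc} carried this approach over to the alphabet \([q]=\{0,\dots,q-1\}\) with \(q\)-ary symmetric noise of strength \(\varepsilon\).
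Using one character as an error flag, they proved that two-input ternary gates are reliably universal for \(\varepsilon<1/6\).
Using plurality gates, they proved that three-input gates are reliably universal for \(\varepsilon<(q-1)/(q(q+1))\) when \(q\) is prime.
They conjectured that, for all odd \(k\) and prime \(q\), computation is possible up to the noise level at which the uniform distribution becomes stable under \(k\)-input plurality.

All of these are lower bounds on the threshold.
Upper bounds come from the contraction of information, and apply to circuits as well as formulas \cite{es99,pw17}; see also the recent bounds for \(q\)-ary circuits in \cite{doeblin}.
With the contraction coefficient of the \(q\)-ary symmetric channel \cite{gp}, the method of \cite{es99,pw17} rules out \(\varepsilon>2/9\) for two-input ternary gates.
To our knowledge, the threshold has not previously been determined for any \(q\ge3\) and \(k\ge2\).

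\begin{table}
\caption{Tolerable \(q\)-ary symmetric noise for formulas of fan-in \(k\).
The last column is given by Theorem~\ref{thm:main} and evaluated in Section~\ref{sec:examples}.}
\label{tab:summary}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Alphabet size & Fan-in & Attained in \cite{thc} & Exact threshold \\
\hline\hline
\(3\) & \(2\) & \(1/6\) & \(1/6\) \\ \hline
\(q\ge4\) & \(2\) & -- & \(\frac{q-1}{2q}\bigl(1-1/\sqrt{q+1}\bigr)\) \\ \hline
\(3\) & \(3\) & \(1/6\approx0.167\) & \(\approx0.253\) \\ \hline
\(5\) & \(3\) & \(2/15\approx0.133\) & \(\approx0.348\) \\ \hline
\(7\) & \(3\) & \(3/28\approx0.107\) & \(2/5\) \\ \hline
\(q\to\infty\) & \(3\) & \(\sim1/q\) (\(q\) prime) & \(\to2/3\) \\ \hline
fixed \(q\ge3\) & \(k\to\infty\) & \(\frac{q-1}{q}-o(1)\) & \(\frac{q-1}{q}\bigl(1-(1+o(1))\sqrt{\pi/(qk)}\bigr)\) \\ \hline
\end{tabular}
\end{table}

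Here we determine it for all \(q\ge3\) and \(k\ge2\), in the range \(0<\varepsilon<(q-1)/q\) where a gate's intended output is its most likely one.
Let \(\Sigma_a\) be a sum of \(k\) independent variables, each equal to \(+1\), \(0\), \(-1\) with probabilities \(a/2\), \(1-a\), \(a/2\).
The threshold is
\begin{equation}
\label{eq:beta}
\beta^{[q,k]}=\frac{q-1}{q}\Bigl(1-\frac1{\Gamma^{[q,k]}}\Bigr),
\qquad
\Gamma^{[q,k]}=\max_{0<a\le1}\ \min\Bigl\{\frac{\E|\Sigma_a|}{a},\ 1+\frac q2\,\E\bigl(|\Sigma_a|-1\bigr)_+\Bigr\},
\end{equation}
where \(x_+=\max\{x,0\}\).
Table~\ref{tab:summary} gives some values. Our results are as follows.
\begin{itemize}
\item
Among all formulas, a tree of majority gates that flag ties best preserves the difference between two assignments to variables lying at a given depth or deeper (Theorem~\ref{thm:extremal}, in Section~\ref{sec:limits}).
\item
Reliable universal \(q\)-ary computation by formulas is possible if and only if \(\varepsilon<\beta^{[q,k]}\).
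At each noise level we also find the best reliability with which all Boolean-valued functions can be computed (Theorem~\ref{thm:main}, in Section~\ref{sec:universal}).
\item
For odd \(k\ge3\), the number \(\beta^{[q,k]}\) strictly exceeds the plurality threshold of \cite{thc} (Lemma~\ref{lem:plurality}, in Section~\ref{ssec:plurality}).
With the choice of gates left free, this proves their conjecture, and does so for composite \(q\) as well.
\end{itemize}

The upper bound follows two quantities through a formula: the total variation distance between the two possible distributions on a wire, and their largest likelihood ratio.
Ghazi and Issa \cite{ghaziissa}, building on \cite{kov,blackwell}, studied this pair of constraints in differential privacy, and showed that a pair of distributions on three points is extremal for them.
Our main observation is that, as long as the likelihood ratio is not growing, one noisy gate maximizes both quantities at once and again produces an extremal pair.
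That gate extends the ternary denoiser of \cite{thc}, to whom the use of error flags in this problem is due.

Section~\ref{sec:definitions} fixes the model.
Section~\ref{sec:limits} bounds arbitrary formulas, and Section~\ref{sec:universal} gives the matching construction.
Section~\ref{sec:examples} evaluates the threshold, and Section~\ref{sec:conclusion} lists what remains open.

\section{Definitions and Framework}
\label{sec:definitions}

Throughout, \(q\ge3\), \(k\ge2\) and \(0<\varepsilon<(q-1)/q\). We write
\begin{equation}
\lambda=1-\frac{q\varepsilon}{q-1}\in(0,1),
\qquad
u=\frac{\varepsilon}{q-1}=\frac{1-\lambda}{q},
\end{equation}
and \(\TV(P,Q)=\max_B\,(P(B)-Q(B))\) for total variation distance.

\begin{definition}[Noisy formulas]
A \emph{formula} is a finite rooted tree whose leaves carry variables or constants in \([q]\), and whose other nodes carry arbitrary gates \(g:[q]^j\to[q]\) with \(1\le j\le k\).
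A variable may label many leaves, and leaves are noiseless.
Each gate, independently of the others, outputs its intended value with probability \(1-\varepsilon\) and each other character with probability \(u\).
Thus a gate with random input \(X\) outputs \(y\) with probability
\begin{equation}
\label{eq:noise}
\lambda\Pr[g(X)=y]+u .
\end{equation}
The \emph{depth} of a leaf is the number of gates on its path to the output.
We write \(F_x\) for the output distribution of a formula \(F\) on input \(x\).
\end{definition}

For fixed \(x\), the inputs to a gate are independent, because they come from disjoint subtrees.

\begin{definition}[Reliability]
\label{def:reliable}
A formula \(F\) computes \(f:[q]^n\to[q]\) with \emph{margin} \(\gamma\) if \(F_x(f(x))\ge F_x(y)+\gamma\) for all \(x\) and all \(y\ne f(x)\).
It has \emph{separation} \(\gamma\) for \(f\) if \(\TV(F_x,F_{x'})\ge\gamma\) whenever \(f(x)\ne f(x')\).
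\emph{Reliable universal computation} is possible if there is a \(\gamma>0\) such that every function, of any number of variables, is computed with margin \(\gamma\) by some formula.
\end{definition}

A positive margin makes the correct character the most likely output, as required in \cite{thc}.
Margin \(\gamma\) implies separation \(\gamma\): if \(y=f(x)\) and \(y'=f(x')\) differ, then
\([F_x(y)-F_{x'}(y)]+[F_{x'}(y')-F_x(y')]\ge2\gamma\).
We prove possibility for margin and impossibility for separation, so the two notions have the same threshold.

\begin{definition}[Majority with flags]
Give the characters \emph{votes} \(v(1)=+1\), \(v(0)=-1\), and \(v(y)=0\) for \(y\ge2\).
The gate \(\vote_j:[q]^j\to[q]\) outputs \(1\), \(0\) or \(2\) according as the sum of its input votes is positive, negative or zero.
A distribution \(P\) on \([q]\) has \emph{bias} \(P(1)-P(0)\) and \emph{activity} \(P(1)+P(0)\).
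Its \emph{mirror image} is obtained by exchanging the characters \(0\) and \(1\).
\end{definition}

For \(q=3\), the gate \(\vote_2\) is the gate \textsc{den} of \cite{thc}.
We need a standard calculation about majorities. Put \(b_j=2^{-j}\binom{j}{\lfloor j/2\rfloor}\) and \(\sgn0=0\).

\begin{lemma}[Majority of biased signs]
\label{lem:signs}
Let \(W_j^r\) be a sum of \(j\) independent \(\pm1\) variables of mean \(r\in[0,1]\), and let \(\mu_j(r)=\E\sgn W_j^r\). For \(j\ge1\),
\begin{equation}
\mu_j'(r)=j\,b_{j-1}(1-r^2)^{\lfloor (j-1)/2\rfloor},
\qquad
\E|W_j^0|=\mu_j'(0)=j\,b_{j-1}.
\end{equation}
\end{lemma}
\begin{proof}
Differentiating in the mean of each variable in turn gives
\[
\mu_j'(r)=j\bigl(\Pr[W_{j-1}^r=0]+\tfrac12\Pr[|W_{j-1}^r|=1]\bigr).
\]
If \(j-1=2m\), the bracket is \(\binom{2m}{m}((1-r^2)/4)^m\).
If \(j-1=2m+1\), it is \(\frac12\binom{2m+1}{m}((1-r^2)/4)^m\).
This proves the first formula.
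A sign vector \(s\) has probability \(2^{-j}\prod_i(1+rs_i)\), whose derivative at \(r=0\) is \(2^{-j}\sum_is_i\).
Hence \(\mu_j'(0)=\E[W_j^0\sgn W_j^0]=\E|W_j^0|\).
\end{proof}

The two functions in Eq.~\eqref{eq:beta} will be written
\begin{equation}
\label{eq:GH}
G(a)=\frac{\E|\Sigma_a|}{a},
\qquad
H(a)=\E(|\Sigma_a|-1)_+=aG(a)-\Pr[\Sigma_a\ne0].
\end{equation}

\begin{lemma}[The critical activity]
\label{lem:critical}
The functions \(G\) and \(H\) are polynomials. On \([0,1]\), \(G\) is strictly decreasing and \(H\) is strictly increasing.
The equation
\begin{equation}
\label{eq:astar}
qH(a)=2\,(G(a)-1)
\end{equation}
has a unique root \(a_*\in(0,1)\), and \(\Gamma^{[q,k]}=G(a_*)>1\).
\end{lemma}
\begin{proof}
Condition on the number of nonzero summands of \(\Sigma_a\). By Lemma~\ref{lem:signs},
\begin{equation}
\label{eq:bernstein}
G(a)=k\sum_{j=0}^{k-1}\binom{k-1}{j}a^j(1-a)^{k-1-j}\,b_j,
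\qquad
H(a)=\sum_{j=0}^k\binom kj a^j(1-a)^{k-j}\,e_j,
\end{equation}
where \(e_j=\E(|W_j^0|-1)_+\).
The sequence \(b_j\) is nonincreasing, with \(b_0=1\) and \(b_1=1/2\).
By Jensen's inequality \(e_j\) is nondecreasing, with \(e_0=e_1=0\) and \(e_2=1/2\).
Strict monotonicity follows, since the derivative of \(\E c_{\Bin(n,a)}\) is \(n\,\E[c_{J+1}-c_J]\) with \(J\sim\Bin(n-1,a)\).

The function \(qH-2(G-1)\) is therefore strictly increasing.
At \(a=0\) it equals \(-2(k-1)<0\).
At \(a=1\) it is at least \((q-2)H(1)>0\), because \(H(1)\ge G(1)-1\).
So it has a unique root \(a_*\).
The minimum of \(G\) and \(1+qH/2\) is largest where they cross, which is at \(a_*\).
\end{proof}

Set \(\lambda_*=1/\Gamma^{[q,k]}\). Then \(\varepsilon<\beta^{[q,k]}\) is equivalent to \(\lambda>\lambda_*\), and
\begin{equation}
\label{eq:critical}
\lambda_*G(a_*)=1,
\qquad
\lambda_*H(a_*)=\frac{2(1-\lambda_*)}{q}.
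\end{equation}

\section{Limits of large-alphabet computation}
\label{sec:limits}

In this Section we compare an arbitrary formula with a tree of \(\vote_k\) gates.
Section~\ref{ssec:pairs} bounds what a gate can learn from its inputs, and Section~\ref{ssec:optimal} adds the noise and iterates.

We first describe the action of \(\vote_k\).
A distribution with bias \(d>0\) and activity \(a\) has \emph{state} \((d,r)\), where \(r=d/a\).
States lie in
\[
\Z=\{(d,r):0<d\le r\le1\},
\]
which we order coordinatewise. We write \(d(z)\) and \(r(z)\) for the coordinates of \(z\in\Z\).
In state \(z=(d,r)\), a vote has the distribution \(T_z^+\) given by
\[
T_z^+(\pm1)=\frac{a(1\pm r)}2,
\qquad
T_z^+(0)=1-a,
\qquad a=\frac dr .
\]
Let \(T_z^-(s)=T_z^+(-s)\).
For a sum \(S\) of \(k\) independent samples of \(T_z^+\), put
\[
D(z)=\Pr[S>0]-\Pr[S<0],
\qquad
A(z)=\Pr[S\ne0].
\]
By Eq.~\eqref{eq:noise}, a noisy \(\vote_k\) gate with independent inputs in state \(z\) has output state
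\begin{equation}
\label{eq:Phi}
\Phi(z)=\Bigl(\lambda D(z),\ \frac{\lambda D(z)}{\lambda A(z)+2u}\Bigr).
\end{equation}
We have \(0<D\le A\le1\) and \(\lambda+2u<1\).
So \(\Phi\) maps \(\Z\) continuously into itself, and the output activity \(\lambda A+2u\) lies in \((0,1)\).
We will often use the identity
\begin{equation}
\label{eq:sign}
\sgn\bigl(r(\Phi(z))-\rho\bigr)=\sgn\bigl(\lambda[D(z)-\rho A(z)]-2u\rho\bigr).
\end{equation}

\subsection{Extremal pairs of distributions}
\label{ssec:pairs}

\begin{definition}[Bounded pairs]
For \(z=(d,r)\in\Z\), a pair \((P,Q)\) of distributions on a finite set is \emph{\(z\)-bounded} if
\[
\TV(P,Q)\le d
\qquad\text{and}\qquad
|P(y)-Q(y)|\le r\,(P(y)+Q(y))\ \text{ for all }y.
\]
\end{definition}

Every pair is \((1,1)\)-bounded, and \((P,P)\) is \(z\)-bounded for every \(z\).
The pair \((T_w^+,T_w^-)\) is \(z\)-bounded exactly when \(w\le z\).
The next two lemmas are versions of the domination and composition results of Ghazi and Issa \cite[Section III]{ghaziissa}.
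We include direct proofs.

\begin{lemma}[Simulation from three points]
\label{lem:simulate}
If \((P,Q)\) is \(z\)-bounded, there is a channel that sends \(T_z^+\) to \(P\) and \(T_z^-\) to \(Q\).
\end{lemma}
\begin{proof}
Let \(z=(d,r)\), \(a=d/r\) and \(\tau=\TV(P,Q)\le d\).
The vector \((P+Q)/2-|P-Q|/(2r)\) is nonnegative and has total mass \(1-\tau/r\).
Write it as \((1-\tau/r)K_0\) with \(K_0\) a distribution, and define the distributions
\[
K_{+1}=\frac{(P-Q)_+}{d}+\Bigl(1-\frac\tau d\Bigr)K_0,
\qquad
K_{-1}=\frac{(Q-P)_+}{d}+\Bigl(1-\frac\tau d\Bigr)K_0.
\]
Consider the channel \(s\mapsto K_s\).
The images of \(T_z^+\) and \(T_z^-\) have difference \(d\,(K_{+1}-K_{-1})=P-Q\).
Their average is
\[
\frac a2(K_{+1}+K_{-1})+(1-a)K_0=\frac{|P-Q|}{2r}+\Bigl(1-\frac\tau r\Bigr)K_0=\frac{P+Q}2 .
\]
The images are therefore \(P\) and \(Q\).
\end{proof}

\begin{lemma}[Tests on independent inputs]
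\label{lem:test}
Let \((P_i,Q_i)\), \(1\le i\le k\), be \(z\)-bounded pairs, and let \(P=\bigotimes_iP_i\) and \(Q=\bigotimes_iQ_i\).
For every event \(B\) and every \(0\le\rho\le r(z)\),
\begin{equation}
\label{eq:test}
(1-\rho)P(B)-(1+\rho)Q(B)\le D(z)-\rho A(z).
\end{equation}
\end{lemma}
\begin{proof}
Write \(r=r(z)\) and \(T^\pm=(T_z^\pm)^{\otimes k}\).
Applying Lemma~\ref{lem:simulate} in each coordinate gives a function \(\psi:\{-1,0,1\}^k\to[0,1]\) such that the left side of Eq.~\eqref{eq:test} equals
\[
\sum_s\psi(s)\bigl[(1-\rho)T^+(s)-(1+\rho)T^-(s)\bigr].
\]
If \(s\) has \(i\) entries \(+1\) and \(j\) entries \(-1\), then \(T^\pm(s)=c\,(1\pm r)^i(1\mp r)^j\) for some \(c\ge0\).
For \(i\le j\) we have \(T^+(s)\le T^-(s)\), so the bracket is nonpositive.
For \(m=i-j\ge1\) the bracket is nonnegative, because
\[
(1-\rho)(1+r)^m\ge(1-r)(1+r)^m\ge(1+r)(1-r)^m\ge(1+\rho)(1-r)^m .
\]
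The sum is thus largest when \(\psi\) is the indicator of \(i>j\).
Its value is then \((1-\rho)\Pr[S>0]-(1+\rho)\Pr[S<0]=D(z)-\rho A(z)\).
\end{proof}

\subsection{Optimal denoising}
\label{ssec:optimal}

In Lemma~\ref{lem:test}, the same event is optimal for all \(\rho\in[0,r(z)]\).
This is why one gate can be optimal for both constraints in the definition of a bounded pair.

\begin{lemma}[One noisy gate]
\label{lem:gate}
Suppose that \(\Phi(z)\le z\).
Let an arbitrary noisy gate with at most \(k\) inputs receive independent inputs with distributions \(P_i\) in one case and \(Q_i\) in another, where each \((P_i,Q_i)\) is \(z\)-bounded.
Then its pair \((P',Q')\) of output distributions is \(\Phi(z)\)-bounded.
\end{lemma}
\begin{proof}
By adding constant inputs that are ignored, we may assume that the gate \(g\) has exactly \(k\) inputs.
Equation~\eqref{eq:noise} and Lemma~\ref{lem:test} with \(\rho=0\) give \(\TV(P',Q')\le\lambda D(z)\).

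Now take \(\rho=r(\Phi(z))\), which is at most \(r(z)\) by hypothesis.
For \(y\in[q]\) and \(B=g^{-1}(y)\),
\begin{align*}
(1-\rho)P'(y)-(1+\rho)Q'(y)
&=\lambda\bigl[(1-\rho)P(B)-(1+\rho)Q(B)\bigr]-2u\rho\\
&\le\lambda[D(z)-\rho A(z)]-2u\rho=0 .
\end{align*}
Hence \(P'(y)-Q'(y)\le\rho\,(P'(y)+Q'(y))\).
Exchanging the two cases gives the same bound on \(Q'(y)-P'(y)\).
\end{proof}

\begin{lemma}[Comparison of states]
\label{lem:compare}
For \(w\le z\) in \(\Z\), the following hold:
\begin{enumerate}[\hspace{1cm}i)]
\item \(D(w)\le D(z)\);
\item if \(\Phi(z)\le z\), then \(\Phi(w)\le\Phi(z)\);
\item if \(r(\Phi(w))>r(w)\), then \(r(\Phi(z))>r(w)\).
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:test} to \(k\) copies of \((T_w^+,T_w^-)\), with \(B\) the event that the sum is positive.
This gives
\[
D(w)-\rho A(w)\le D(z)-\rho A(z)\qquad(0\le\rho\le r(z)).
\]
Taking \(\rho=0\) proves (i), and also the inequality for first coordinates in (ii).
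For the second coordinates in (ii), take \(\rho=r(\Phi(z))\) and use Eq.~\eqref{eq:sign}.
For (iii), take \(\rho=r(w)\) and use Eq.~\eqref{eq:sign} again.
\end{proof}

Define
\begin{equation}
\label{eq:orbit}
z_0=(1,1),\qquad z_L=(d_L,r_L)=\Phi(z_{L-1})\quad(L\ge1).
\end{equation}
Certainly \(z_1\le z_0\).
If \(z_L\le z_{L-1}\), then Lemma~\ref{lem:compare}(ii) with \(w=z_L\) and \(z=z_{L-1}\) gives \(z_{L+1}\le z_L\).
Thus \(\Phi(z_L)\le z_L\) for every \(L\), and \(z_L\) decreases to a limit \(z_\infty=(d_\infty,r_\infty)\).
If \(d_\infty>0\), then \(z_\infty\) lies in \(\Z\) and is a fixed point of \(\Phi\).

\begin{theorem}
\label{thm:extremal}
Let \(q\ge3\), \(k\ge2\) and \(0<\varepsilon<(q-1)/q\), and let \(F\) be any formula.
\begin{enumerate}[\hspace{1cm}i)]
\item
If every leaf whose value differs between the inputs \(x\) and \(x'\) has depth at least \(L\), then \((F_x,F_{x'})\) is \(z_L\)-bounded.
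In particular, \(\TV(F_x,F_{x'})\le d_L\).
Equality holds for the complete depth-\(L\) tree of \(\vote_k\) gates, with all leaves equal to \(1\) under \(x\) and to \(0\) under \(x'\).
\item
If \(L\ge1\), if \(f\) depends on more than \(k^{L-1}\) variables, and if \(F\) has separation \(\gamma\) for \(f\), then \(\gamma\le d_L\).
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), use induction on \(L\). The case \(L=0\) holds for every pair.
Let \(L\ge1\). If \(F\) is a single leaf, then \(F_x=F_{x'}\).
Otherwise each subformula feeding the last gate yields a \(z_{L-1}\)-bounded pair, and Lemma~\ref{lem:gate} applies.
For the \(\vote_k\) tree, \(F_x\) has state \(z_L\) and \(F_{x'}\) is its mirror image, so their distance is \(d_L\).

For (ii), we use the usual deep-variable argument \cite{pippenger}.
By Kraft's inequality, at most \(k^{L-1}\) leaves have depth less than \(L\).
Some variable on which \(f\) depends labels none of these leaves.
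Choose \(x,x'\) that differ only in this variable and satisfy \(f(x)\ne f(x')\), and apply (i).
\end{proof}

\begin{remark}
By Lemma~\ref{lem:simulate}, the pair \((F_x,F_{x'})\) in (i) can be produced by passing the output of the \(\vote_k\) tree through a channel.
That tree is therefore optimal for every measure of distinguishability that obeys data processing.
\end{remark}

\section{Universal \texorpdfstring{\(q\)}{q}-ary computation up to the threshold}
\label{sec:universal}

In this Section we show that the bound of Theorem~\ref{thm:extremal} is matched by formulas that compute.
Section~\ref{ssec:denoising} determines when \(d_\infty>0\) and proves that denoising converges.
Section~\ref{ssec:computation} computes Boolean-valued functions, and Section~\ref{ssec:lifting} converts logical bits into a \(q\)-ary output.
These steps are combined in Section~\ref{ssec:proof} to prove our main result.

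\begin{theorem}
\label{thm:main}
Let \(q\ge3\), \(k\ge2\) and \(0<\varepsilon<(q-1)/q\).
Consider formulas over \([q]\) with arbitrary gates of fan-in at most \(k\), subject to independent symmetric noise of strength \(\varepsilon\).
\begin{enumerate}[\hspace{1cm}i)]
\item
If \(\varepsilon<\beta^{[q,k]}\), there is a \(\gamma=\gamma(q,k,\varepsilon)>0\) such that every \(f:[q]^n\to[q]\), for every \(n\ge1\), is computed with margin \(\gamma\) by some formula.
\item
If \(\varepsilon\ge\beta^{[q,k]}\), then for each \(\gamma>0\) there is an \(n_0\) such that no formula has separation \(\gamma\) for any function that depends on more than \(n_0\) variables.
\item
The supremum of those \(\gamma\) for which every function \([q]^n\to\{0,1\}\), for every \(n\ge1\), has a formula with separation \(\gamma\) is \(d_\infty\).
\end{enumerate}
\end{theorem}

\subsection{Denoising threshold}
\label{ssec:denoising}

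Fix an activity \(a\in(0,1)\) and let \(\pi_j=\binom kj a^j(1-a)^{k-j}>0\).
Conditioning on the number of nonzero votes gives
\[
D(ar,r)=\sum_{j=1}^k\pi_j\,\mu_j(r),
\qquad
A(ar,r)=1-\sum_{0\le m\le k/2}\pi_{2m}\binom{2m}{m}\Bigl(\frac{1-r^2}4\Bigr)^m .
\]
These polynomials extend to \(r=0\). Together with Lemma~\ref{lem:signs} and Eq.~\eqref{eq:GH}, they yield two facts on \(0\le r\le1\).
\begin{itemize}
\item[(D)]
The function \(r\mapsto D(ar,r)\) is concave, and strictly concave if \(k\ge3\).
At \(r=0\) it has value \(0\) and slope \(aG(a)\).
\item[(A)]
The function \(r\mapsto A(ar,r)\) is strictly increasing.
At \(r=0\) it has value \(aG(a)-H(a)\).
\end{itemize}

\begin{lemma}[Denoising threshold]
\label{lem:threshold}
We have \(d_\infty>0\) if and only if \(\varepsilon<\beta^{[q,k]}\).
\end{lemma}
\begin{proof}
Suppose that \(\lambda>\lambda_*\), and let \(w=(a_*\rho,\rho)\).
By (D), (A) and Eq.~\eqref{eq:critical}, as \(\rho\downarrow0\),
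\[
\frac{\lambda D(w)}{a_*\rho}\to\lambda G(a_*)>1,
\qquad
\frac{\lambda[D(w)-\rho A(w)]}{\rho}\to\lambda H(a_*)>\frac{2(1-\lambda_*)}{q}>2u .
\]
Fix a small \(\rho>0\). By Eq.~\eqref{eq:sign}, \(\Phi(w)\) then exceeds \(w\) in both coordinates.
Parts (i) and (iii) of Lemma~\ref{lem:compare} show that \(z\ge w\) implies \(\Phi(z)\ge w\).
Hence \(z_L\ge w\) for all \(L\), and \(d_\infty>0\).

Conversely, suppose that \(d_\infty>0\).
Write the fixed point as \(z_\infty=(ar,r)\). Its activity \(a\) lies in \((0,1)\).
By (D), \(ar=\lambda D(z_\infty)\le\lambda ar\,G(a)\), so \(\lambda G(a)\ge1\).
By (A),
\[
a=\lambda A(z_\infty)+2u>\lambda aG(a)-\lambda H(a)+2u\ge a-\lambda H(a)+2u,
\]
so \(\lambda H(a)>2u\).
If \(\lambda\le\lambda_*\), then \(G(a)\ge1/\lambda\ge G(a_*)\), and Lemma~\ref{lem:critical} gives \(a\le a_*\). But then
\[
\lambda H(a)\le\lambda_*H(a_*)=\frac{2(1-\lambda_*)}q\le2u,
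\]
a contradiction.
\end{proof}

From here through Section~\ref{ssec:lifting}, assume that \(\varepsilon<\beta^{[q,k]}\).
Let \(\V(P)\) be the output distribution of a noisy \(\vote_k\) gate whose inputs are independent samples of \(P\).
This distribution gives probability \(u\) to each character \(y\ge3\), so when its bias is positive it is determined continuously by its state.
Let \(\Pi_1\) be the distribution of this form with state \(z_\infty\), and let \(\Pi_0\) be its mirror image.
These two distributions represent the logical bits.

The next proof uses the scaling argument familiar from the theory of concave monotone maps \cite{krasnoselskii}, with Lemma~\ref{lem:compare} in place of monotonicity.

\begin{lemma}[Convergence of denoising]
\label{lem:converge}
For each \(c\in(0,1]\), we have \(\V^L(P)\to\Pi_1\) as \(L\to\infty\), uniformly over distributions \(P\) of bias at least \(c\).
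Likewise, \(\V^L(P)\to\Pi_0\) uniformly over distributions of bias at most \(-c\).
\end{lemma}
\begin{proof}
By mirror symmetry, it suffices to prove that \(\Phi^L(z)\to z_\infty\) uniformly on the compact set \(\{z\in\Z:d(z)\ge c\}\).
Lemma~\ref{lem:compare}(ii) and induction give the upper bound \(\Phi^L(z)\le z_L\).
For a lower bound, define the continuous function
\[
t(z)=\min\{1,\ d(z)/d_\infty,\ r(z)/r_\infty\}>0 .
\]

Let \(0<s<1\) and \(w=sz_\infty\). The states \(w\) and \(z_\infty\) have the same activity.
By (D), \(\lambda D(w)\ge sd_\infty\), with strict inequality if \(k\ge3\).
By (A), \(A(w)<A(z_\infty)\), and therefore \(r(\Phi(w))>sr_\infty\).
Lemma~\ref{lem:compare} now gives
\begin{equation}
\label{eq:step}
z\ge w\quad\Longrightarrow\quad d(\Phi(z))\ge sd_\infty\ \text{ and }\ r(\Phi(z))>sr_\infty ,
\end{equation}
where both inequalities are strict if \(k\ge3\).
If \(k=2\), then \(D(d,r)=d\,(2-d/r)\), which on \(\Z\) is nondecreasing in \(d\) and strictly increasing in \(r\).
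In that case Eq.~\eqref{eq:step} gives \(D(\Phi(z))>D(w)\), and so \(d(\Phi^2(z))>sd_\infty\).
For every \(k\), a second application of Eq.~\eqref{eq:step} thus shows that \(z\ge w\) makes \(\Phi^2(z)\) exceed \(w\) in both coordinates.

It follows that \(t(\Phi(z))\ge t(z)\) for all \(z\), where we let \(s\uparrow1\) if \(t(z)=1\).
It also follows that \(t(\Phi^2(z))>t(z)\) whenever \(t(z)<1\).
So \(t(\Phi^L(z))\) increases to a limit \(\bar t\), and the orbit of \(z\) stays in a compact subset of \(\Z\).
Any limit point \(y\) of the orbit satisfies \(t(y)=t(\Phi^2(y))=\bar t\), which forces \(\bar t=1\).
By Dini's theorem, \(t(\Phi^L(z))\to1\) uniformly on compact sets.
The result follows from \(t(\Phi^L(z))\,z_\infty\le\Phi^L(z)\le z_L\).
\end{proof}

\subsection{Computation threshold}
\label{ssec:computation}

By Lemma~\ref{lem:converge}, a computation stage only has to produce a bias of the correct sign.
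We obtain \nand\ by taking a vote between two logical bits and breaking the tie with a weakly biased constant.

\begin{lemma}[Boolean-valued functions]
\label{lem:boolean}
For every \(\eta>0\) and every \(h:[q]^n\to\{0,1\}\), there is a formula \(F\) with \(\TV(F_x,\Pi_{h(x)})\le\eta\) for all \(x\).
\end{lemma}
\begin{proof}
For \(s,t\in\{-1,0,1\}\) we have \(\sgn(s+t)=s(1-t^2/2)+t(1-s^2/2)\).
So if independent characters \(X,Y\) have biases \(d_X,d_Y\) and activities \(a_X,a_Y\), the output of a noisy \(\vote_2(X,Y)\) has bias
\begin{equation}
\label{eq:two}
\lambda\bigl[d_X(1-a_Y/2)+d_Y(1-a_X/2)\bigr].
\end{equation}
Both factors in parentheses lie in \([1/2,1]\).

Let \(X\sim\Pi_i\) and \(Y\sim\Pi_j\) be independent.
Feed them to the noisy gate that computes \(\vote_2\) with the outputs \(0\) and \(1\) exchanged, and call the result \(U\).
By Eq.~\eqref{eq:two}, \(U\) has bias \(\sigma\), \(0\) or \(-\sigma\) according as \(i+j\) is \(0\), \(1\) or \(2\), where \(\sigma=\lambda d_\infty(2-d_\infty/r_\infty)>0\).
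Choose \(m\) with \(\lambda^m<\sigma/2\).
Passing the constant \(1\) through \(m\) noisy identity gates gives a character \(R\) of bias \(\lambda^m\).
The noisy \(\vote_2(U,R)\) has bias at least \(\lambda^{m+1}/2>0\) if \(i+j\le1\).
It has bias at most \(\lambda(\lambda^m-\sigma/2)<0\) if \(i=j=1\).
The sign of the bias therefore encodes \(\nand(i,j)\).

By continuity, there are \(\eta_0>0\) and \(c\in(0,\lambda]\) such that this bias keeps its sign, and has magnitude at least \(c\), whenever the distributions of \(X\) and \(Y\) are within distance \(\eta_0\) of \(\Pi_i\) and \(\Pi_j\).
We may assume that \(\eta\le\eta_0\).
By Lemma~\ref{lem:converge}, choose \(L\) so that \(\V^L\) brings every distribution whose bias has magnitude at least \(c\) within \(\eta\) of the corresponding logical distribution.
To \emph{restore} a formula, feed \(k^L\) disjoint copies of it into a complete depth-\(L\) tree of \(\vote_k\) gates.

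Write \(h\) as a noiseless \nand\ formula in the indicators \(\mathbf 1[x_l=y]\), where \(1\le l\le n\) and \(y\in[q]\).
One noisy gate computes such an indicator with bias \(\pm\lambda\), and we restore it.
Replace each \nand\ by the construction above, followed by restoration.
By induction, every restored subformula has an output within \(\eta\) of the correct logical distribution.
\end{proof}

\subsection{Lifting gates}
\label{ssec:lifting}

It remains to make a prescribed character the most likely output, using only two-input gates and logical bits that may be very weak.
We do so with a counter modulo \(q\), whose most likely value is governed by the phase of one Fourier coefficient.

Let \(\inc(y,b)\) equal \(y+1\bmod q\) if \(b=1\), and \(y\) otherwise.
The \emph{counter} with inputs \(B_1,\dots,B_N\) is the chain in which \(Y_0=0\) and \(Y_i\) is the output of a noisy gate \(\inc(Y_{i-1},B_i)\).

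\begin{lemma}[Lifting]
\label{lem:lift}
There are an integer \(N\), a number \(\gamma_0>0\), and integers \(m_0,\dots,m_{q-1}\in\{0,\dots,N\}\) with the following property.
If the \(B_i\) are independent, with \(B_i\sim\Pi_1\) for \(i\le m_j\) and \(B_i\sim\Pi_0\) for \(i>m_j\), then
\[
\Pr[Y_N=j]\ge\Pr[Y_N=y]+\gamma_0\qquad\text{for all }y\ne j.
\]
\end{lemma}
\begin{proof}
Let \(\omega=e^{2\pi\mathrm i/q}\) and \(p_b=\Pi_b(1)\), so that \(0<p_0<p_1<1\).
Put \(\varphi_b(\xi)=1-p_b+p_b\omega^\xi\).
Symmetric noise multiplies each nontrivial Fourier coefficient by \(\lambda\).
If \(m\) inputs have distribution \(\Pi_1\) and the rest have distribution \(\Pi_0\), then
\[
\E\,\omega^{\xi Y_N}=\lambda^N\varphi_1(\xi)^m\varphi_0(\xi)^{N-m}\qquad(1\le\xi\le q-1).
\]
The points \(\varphi_0(1)\) and \(\varphi_1(1)\) lie on the open chord from \(1\) to \(\omega\).
Since \(q\ge3\), they are nonzero, and their arguments satisfy \(0<\theta_0<\theta_1<2\pi/q\).
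Put \(\theta=\theta_1-\theta_0\). We also have
\[
|\varphi_b(\xi)|^2=1-2p_b(1-p_b)\bigl(1-\cos(2\pi\xi/q)\bigr).
\]
Hence there is a \(\kappa\in(0,1)\) with \(|\varphi_b(\xi)|\le\kappa|\varphi_b(1)|\) for \(b\in\{0,1\}\) and \(2\le\xi\le q-2\).
Fourier inversion gives
\begin{equation}
\label{eq:fourier}
\Pr[Y_N=y]=\frac1q+\frac{2M_m}{q}\Bigl[\cos\Bigl(N\theta_0+m\theta-\frac{2\pi y}q\Bigr)+E_{m,y}\Bigr],
\qquad |E_{m,y}|\le\frac{q\kappa^N}2,
\end{equation}
where \(M_m=\lambda^N|\varphi_1(1)|^m|\varphi_0(1)|^{N-m}>0\).

Because \(0<\theta<2\pi/q\), the number \(\Delta=\cos(\theta/2)-\cos(2\pi/q-\theta/2)\) is positive.
Choose \(N\) with \(N\theta\ge2\pi\) and \(q\kappa^N\le\Delta/2\).
As \(m\) runs from \(0\) to \(N\), the angle \(N\theta_0+m\theta\) goes around the circle in steps of size \(\theta\).
For each \(j\), choose \(m_j\) so that this angle is within \(\theta/2\) of \(2\pi j/q\), modulo \(2\pi\).
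With \(m=m_j\), the cosine in Eq.~\eqref{eq:fourier} is larger at \(y=j\) than at any other \(y\) by at least \(\Delta\).
The error terms reduce this gap by at most \(\Delta/2\).
The claim follows with \(\gamma_0=(\Delta/q)\min_mM_m\).
\end{proof}

\subsection{Proving Theorem~\ref{thm:main}}
\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), take \(N\), \(\gamma_0\) and the \(m_j\) from Lemma~\ref{lem:lift}. They depend only on \(q\), \(k\) and \(\varepsilon\).
Given \(f\), define \(h_i(x)=\mathbf 1[i\le m_{f(x)}]\) for \(1\le i\le N\).
Compute these functions by disjoint formulas from Lemma~\ref{lem:boolean}, with \(\eta=\gamma_0/(4N)\), and feed their outputs to the counter.
The joint distribution of the counter's inputs is within \(N\eta\) of the one in Lemma~\ref{lem:lift} for \(j=f(x)\).
Each output probability therefore changes by at most \(\gamma_0/4\), and \(f\) is computed with margin \(\gamma_0/2\).

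For (ii), Lemma~\ref{lem:threshold} gives \(d_L\to0\).
Choose \(L\ge1\) with \(d_L<\gamma\), set \(n_0=k^{L-1}\), and apply Theorem~\ref{thm:extremal}(ii).

For (iii), Theorem~\ref{thm:extremal}(ii) bounds the supremum by \(d_L\) for every \(L\), and hence by \(d_\infty\).
This settles the case \(d_\infty=0\).
If \(d_\infty>0\), then \(\varepsilon<\beta^{[q,k]}\) and \(\TV(\Pi_0,\Pi_1)=d_\infty\).
Lemma~\ref{lem:boolean} then gives separation \(d_\infty-2\eta\) for every \(\eta>0\).
\end{proof}

\section{Evaluating the threshold}
\label{sec:examples}

\subsection{Examples \texorpdfstring{\(k=2\) and \(k=3\)}{k = 2 and k = 3}}

For \(k=2\), Eq.~\eqref{eq:bernstein} gives \(G(a)=2-a\) and \(H(a)=a^2/2\).
So \(a_*=2/(1+\sqrt{q+1})\), and
\begin{equation}
\beta^{[q,2]}=\frac{q-1}{2q}\Bigl(1-\frac1{\sqrt{q+1}}\Bigr).
\end{equation}
Below the threshold, the fixed-point equations are \(\lambda(2-a)=1\) and \(a=\lambda(2a-3a^2/2+d^2/2)+2u\). They give
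\begin{equation}
d_\infty=\frac1\lambda\sqrt{\frac{(q+1)(2\lambda-1)^2-1}{q}} .
\end{equation}
At \(q=3\) we obtain \(\beta^{[3,2]}=1/6\) and \(d_\infty=2\sqrt{(1-6\varepsilon)(1-2\varepsilon)}/(2-3\varepsilon)\).
The latter is the distance between the two stable fixed points in \cite{thc}.
Their ternary scheme is thus optimal both in its threshold and in the separation of its logical bits.

For \(k=3\), we have \(G(a)=3-3a+\frac32a^2\) and \(H(a)=\frac32a^2-a^3\), and Eq.~\eqref{eq:astar} becomes
\begin{equation}
q\,(3a^2-2a^3)=8-12a+6a^2 .
\end{equation}
The root is \(a_*\approx0.7264\) for \(q=3\) and \(a_*\approx0.5771\) for \(q=5\).
For \(q=7\) it is exactly \(1/2\), which gives \(\Gamma^{[7,3]}=15/8\) and \(\beta^{[7,3]}=2/5\).

\subsection{Comparison with plurality gates}
\label{ssec:plurality}

The plurality gate \(\maj\) of \cite{thc} returns the most frequent of its \(k\) inputs, and resolves ties in favor of the tied character that occurs first.
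Suppose that its inputs independently equal \(1\) with probability \(1/q+s\), with all other characters equally likely.
The constant \(C^{[q,k]}\) of \cite{thc} is the derivative of \(\Pr[\maj=1]\) at \(s=0\), for the noiseless gate.
Their conjecture is that, for odd \(k\) and prime \(q\), reliable computation is possible when \(\varepsilon<\frac{q-1}q(1-1/C^{[q,k]})\).
By Theorem~\ref{thm:main}, it follows from the next lemma.

\begin{lemma}
\label{lem:plurality}
For every \(q\ge3\) and every odd \(k\ge3\), we have \(C^{[q,k]}<\Gamma^{[q,k]}\).
\end{lemma}
\begin{proof}
Take independent uniform inputs. Let \(N_y\) count the occurrences of \(y\), and let \(I\) be the indicator of \(\maj=1\).
The difference \(\Sigma=N_1-N_0\) is distributed as \(\Sigma_{2/q}\).
The gate commutes with permutations of the alphabet, so \(\E I=1/q\), and \(\E[IN_y]\) is the same for all \(y\ne1\).
Differentiating the product distribution gives
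\[
C^{[q,k]}=q\,\E\Bigl[I\Bigl(N_1-\frac{k-N_1}{q-1}\Bigr)\Bigr]=q\,\E[I\Sigma].
\]
We have \(I\Sigma\le\Sigma_+\), with strict inequality on the input \((2,\dots,2,1)\).
Hence \(C^{[q,k]}<q\,\E\Sigma_+=G(2/q)\).
Similarly, \(I(\Sigma-1)\le(\Sigma-1)_+\).
This is strict on the input consisting of \((k-1)/2\) ones, then \((k-1)/2\) zeros, then one \(2\).
Hence \(C^{[q,k]}-1<q\,\E(\Sigma-1)_+=\frac q2H(2/q)\).
Taking \(a=2/q\) in Eq.~\eqref{eq:beta} completes the proof.
\end{proof}

\subsection{Large alphabets and large fan-in}

\begin{lemma}
For fixed \(k\ge2\) and \(q\to\infty\),
\begin{equation}
\beta^{[q,k]}=\Bigl(1-\frac1k\Bigr)\Bigl(1-\sqrt{\frac2{kq}}\Bigr)+O_k(1/q).
\end{equation}
For fixed \(q\ge3\) and \(k\to\infty\),
\begin{equation}
\beta^{[q,k]}=\frac{q-1}q\Bigl(1-(1+o(1))\sqrt{\frac{\pi}{qk}}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Fix \(k\). Since \(qH(a_*)\le2(k-1)\), we have \(a_*\to0\) as \(q\to\infty\).
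By Eq.~\eqref{eq:bernstein},
\[
G(a)=k-\tfrac12k(k-1)a+O(a^2),
\qquad
H(a)=\tfrac14k(k-1)a^2+O(a^3).
\]
Equation~\eqref{eq:astar} then gives \(a_*=\sqrt{8/(kq)}+O(1/q)\).
The first claim follows from \(1-1/G(a_*)=(1-1/k)(1-a_*/2)+O(1/q)\).

Now fix \(q\) and write \(\Gamma=\Gamma^{[q,k]}\).
We have \(\Gamma\ge G(1)=\E|W_k^0|\to\infty\).
Equations~\eqref{eq:GH} and \eqref{eq:astar} give \((a_*-2/q)\Gamma=\Pr[\Sigma_{a_*}\ne0]-2/q\), so \(a_*\to2/q\).
For fixed \(a>0\), the variables \(\Sigma_a/\sqrt k\) have bounded second moments, and the central limit theorem gives \(G(a)/\sqrt k\to\sqrt{2/(\pi a)}\).
Since \(G\) is monotone and this limit is continuous in \(a\), we conclude that \(\Gamma/\sqrt k\to\sqrt{q/\pi}\).
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

We have found the exact threshold for formulas under \(q\)-ary symmetric noise of strength below \((q-1)/q\), for all \(q\ge3\) and \(k\ge2\).
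Tan, Ho and Chuang asked which logical alphabet size, and which error signaling gates, give the best threshold for a given noise model \cite{thc}.
For symmetric noise, two logical characters and the gate \(\vote_k\) already attain it, however large the physical alphabet is.
The other characters help only because most errors land on them and can then be recognized.

Setting \(q=2\) in Eq.~\eqref{eq:beta} with \(k\) odd places the maximum at \(a=1\) and gives \(\Gamma=kb_{k-1}\), which agrees with the threshold of Evans and Schulman \cite{es03}.
For \(q=2\) and even \(k\) there is no character with which to flag a tie, and our construction does not apply.

Several questions remain.
The upper bound uses the independence of a gate's inputs, so for circuits we obtain only the lower bound \(\beta^{[q,k]}\).
Theorem~\ref{thm:main}(iii) gives the optimal reliability for Boolean-valued functions, but we have not optimized the margin for \(q\)-ary outputs.
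Finally, we have not treated \(\varepsilon>(q-1)/q\), or noise that favors some erroneous characters over others.

\end{document}
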